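\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\stt}{subject~to}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{\bfseries A Short Convergence Proof for a Regularized Interior Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Marchi's regularized interior point method treats equality constraints with a proximal penalty and bounds with a barrier.
Its main convergence theorem says that feasible limit points are asymptotically KKT stationary, and KKT stationary when the multipliers are bounded.
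We prove this theorem by one short chain of implications, with no lemmas and no case distinctions.
The argument avoids the claim, made in the original proof, that the barrier parameter tends to zero; an example shows that this claim can fail.
We also weaken a boundedness property of the barrier derivative used tacitly in that proof, and show that the weaker property is necessary for the theorem.
\end{abstract}

\noindent{\small\textbf{AMS MSC.} 65K05, 90C26, 90C30, 90C51}

\section{Introduction}
Solvers for constrained optimization and control often reduce a penalty or barrier parameter only when some residual stops improving.
This limits ill-conditioning, but it leaves the limiting behavior of the parameter unknown, and convergence proofs usually examine each possibility in turn.
Here we show that no such examination is needed for the regularized interior point (IP) method of De~Marchi \cite{demarchi}.

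The method applies to the problem
\begin{equation}\label{eq:P}\tag{P}
	\minimize_{x\in\R^n}\quad f(x) \qquad \stt\quad c(x)=0,\quad x\ge0,
\end{equation}
with smooth, possibly nonconvex data $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$.
Its main guarantee \cite[Thm 4.5]{demarchi} is that feasible limit points satisfy the KKT conditions asymptotically, without any constraint qualification.
The gradient condition is built into the iteration, so the work lies in proving complementarity.

The proof of complementarity in \cite[Lem.~4.2]{demarchi} adapts an argument of De~Marchi and Themelis \cite[\S4]{ipprox}, whose method reduces the barrier parameter $\mu_k$ at every iteration.
It first asserts that $\mu_k\to0$ and then separates the coordinates that approach the boundary from those that do not.
Under the adaptive rule of \cite{demarchi}, however, $\mu_k$ may stay constant from some iteration on (Example~\ref{ex:mu}), so that argument needs a third branch.
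The same three branches occur in the analysis of safeguarded augmented Lagrangian (AL) methods.
In the recent treatment of Birgin, De~Marchi and Mehlitz \cite[Lem.~3.2, Thm 3.8]{elastic}, which adapts \cite[Thm 6.2]{book}, a constraint is active, or inactive with a vanishing parameter, or inactive with a parameter bounded away from zero.

Our proof runs in the opposite direction.
A persistent violation of complementarity keeps $\mu_k$ away from zero, and the update rule then forces the violation to disappear.
Neither the coordinates nor the behavior of $\mu_k$ have to be classified.
The two underlying facts are known.
The bound on barrier multipliers away from the boundary is used in \cite{ipprox,demarchi}, and the geometric decay of a residual after the last parameter update is standard for AL methods \cite{abms,book}.
The earlier argument is already elementary; our contribution is to join these facts so that its branches, and its gap, disappear.

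\paragraph*{Outline}
Sections~\ref{sec:stat} and~\ref{sec:alg} recall the definitions and the method.
Section~\ref{sec:conv} contains the whole proof.
Section~\ref{sec:ex}, on which the proof does not depend, justifies our remarks about the barrier parameter and the barrier derivative.
Section~\ref{sec:end} concludes.

\paragraph*{Notation}
Norms are Euclidean, and inequalities and minima of vectors are componentwise.
We write $\nabla c(x)\in\R^{m\times n}$ for the Jacobian of $c$, and $\to_K$ for convergence along an infinite set $K\subseteq\N$.

\section{Stationarity Concepts}\label{sec:stat}
We use the definitions of \cite[\S2]{demarchi}; see also \cite[Ch.~3]{book}.
A point $x$ is \emph{feasible} for \eqref{eq:P} if $c(x)=0$ and $x\ge0$.

\begin{defn}[Approximate KKT stationarity]
Let $\varepsilon\ge0$.
We call $x\in\R^n$ \emph{$\varepsilon$-KKT stationary} if some $y\in\R^m$ and $z\in\R^n$ satisfy
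\begin{equation}\label{eq:kkt}
\begin{gathered}
	\|\nabla f(x)+\nabla c(x)^\top y+z\|\le\varepsilon,\qquad \|c(x)\|\le\varepsilon,\\
	x\ge-\varepsilon,\qquad z\le\varepsilon,\qquad \min\{x,-z\}\le\varepsilon.
\end{gathered}
\end{equation}
\emph{KKT stationarity} is the case $\varepsilon=0$.
\end{defn}

\begin{defn}[Asymptotic KKT stationarity]
We call a feasible point $x^\ast$ \emph{AKKT stationary} if some sequence $\{x^k,y^k,z^k\}$ with $x^k\to x^\ast$ satisfies
\begin{subequations}\label{eq:akkt}
\begin{align}
	\nabla f(x^k)+\nabla c(x^k)^\top y^k+z^k&\to0,\label{eq:akkt:grad}\\
	\min\{x^k,-z^k\}&\to0.\label{eq:akkt:comp}
\end{align}
\end{subequations}
\end{defn}

\section{Subproblems and Algorithm}\label{sec:alg}
A \emph{barrier} is a function $b(x)=\sum_{i=1}^n b_i(x_i)$ in which each $b_i$ is differentiable on $(0,\infty)$, equals $\infty$ elsewhere, and satisfies $b_i'\le0$ and $b_i(t)\to\infty$ as $t\to0^+$.
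Given $\rho_k,\mu_k>0$ and $\hat y^k\in\R^m$, the $k$-th subproblem is
\begin{equation}\label{eq:sub}
\begin{aligned}
	\minimize_{x,\,\lambda}\quad&f(x)+\frac{\rho_k}{2}\|\lambda\|^2+\mu_k b(x)\\
	\stt\quad&c(x)+\rho_k(\hat y^k-\lambda)=0.
\end{aligned}
\end{equation}
A pair $(x,\lambda)$ is $\epsilon_k$-KKT stationary for \eqref{eq:sub}, with multiplier $y$, if $x>0$ and both the Lagrangian gradient
\[
	\bigl(\nabla f(x)+\mu_k\nabla b(x)+\nabla c(x)^\top y,\ \rho_k(\lambda-y)\bigr)
\]
and the constraint residual have norm at most $\epsilon_k$.

\begin{algo}[{\cite[Alg.~3.1]{demarchi}}]\label{alg}
Fix $\varepsilon\ge0$, initial values $\epsilon_0,\rho_0,\mu_0>0$, constants $\kappa_\rho,\kappa_\mu,\kappa_\epsilon\in(0,1)$ and $\theta_\rho,\theta_\mu\in[0,1)$, and a nonempty bounded set $Y\subset\R^m$.
For $k=0,1,2,\ldots$ do the following.
\begin{enumerate}
	\item\label{st:sub} Choose $\hat y^k\in Y$ and compute an $\epsilon_k$-KKT stationary pair $(x^k,\lambda^k)$ of \eqref{eq:sub} and its multiplier $y^k$. Put $z^k=\mu_k\nabla b(x^k)$.
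	\item Stop if \eqref{eq:kkt} holds at $(x^k,y^k,z^k)$. Otherwise put $C^k=\|c(x^k)\|$ and $V^k=\|\min\{x^k,-z^k\}\|$.
	\item\label{st:rho} Keep $\rho_{k+1}=\rho_k$ if $k=0$ or $C^k\le\max\{\varepsilon,\theta_\rho C^{k-1}\}$. Otherwise choose $\rho_{k+1}\in(0,\kappa_\rho\rho_k]$.
	\item\label{st:mu} Keep $\mu_{k+1}=\mu_k$ if $k=0$ or $V^k\le\max\{\varepsilon,\theta_\mu V^{k-1}\}$. Otherwise choose $\mu_{k+1}\in(0,\kappa_\mu\mu_k]$.
	\item Put $\epsilon_{k+1}=\max\{\varepsilon,\kappa_\epsilon\epsilon_k\}$.
\end{enumerate}
\end{algo}

By the definition of Step~\ref{st:sub} and the sign of $b_i'$, every iterate satisfies
\begin{equation}\label{eq:iter}
	x^k>0,\qquad z^k\le0,\qquad \|\nabla f(x^k)+\nabla c(x^k)^\top y^k+z^k\|\le\epsilon_k.
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
Two assumptions are in force throughout this section.
\begin{enumerate}[label=(\textsc{a}\arabic*)]
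	\item\label{a:smooth} The functions $f$ and $c$ are of class $C^1$.
	\item\label{a:bar} Each $b_i'$ is locally bounded on $(0,\infty)$.
\end{enumerate}
Every $C^1$ barrier satisfies \ref{a:bar}.
This condition is not listed in \cite{demarchi}, but the proof of Lemma~4.2 there uses the stronger property that $b_i'$ is bounded along sequences bounded away from zero.
Stating it loses nothing: the theorem is false for every barrier that violates it (Proposition~\ref{prop:sharp}).
Well-posedness of the subproblems, assumed in \cite{demarchi}, is needed only for the iterates to exist.

\begin{thm}[{\cite[Thm 4.5]{demarchi}}]\label{thm:main}
Suppose that Algorithm~\ref{alg} with $\varepsilon=0$ generates $\{x^k,y^k,z^k\}$, and that $x^k\to_K x^\ast$ with $x^\ast$ feasible for \eqref{eq:P}. Then:
\begin{enumerate}[label=(\roman*)]
	\item $x^\ast$ is AKKT stationary;
	\item $x^\ast$ is KKT stationary if $\{y^k,z^k\}_K$ is bounded.
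\end{enumerate}
\end{thm}

\begin{proof}
(i) We verify \eqref{eq:akkt} along $K$.
Since $\epsilon_k=\kappa_\epsilon^k\epsilon_0\to0$, \eqref{eq:iter} gives \eqref{eq:akkt:grad}.
Suppose that \eqref{eq:akkt:comp} fails.
As $\min\{x^k,-z^k\}\ge0$, there are an index $i$ and a $\delta>0$ such that
\begin{equation}\label{eq:bad}
	x_i^k>\delta\quad\text{and}\quad -z_i^k=\mu_k|b_i'(x_i^k)|>\delta
	\qquad\text{for infinitely many }k\in K.
\end{equation}
The first inequality gives $x_i^\ast>0$, so $\{b_i'(x_i^k)\}_K$ is bounded by \ref{a:bar}.
The second then gives $\mu_k\not\to0$.
Hence Step~\ref{st:mu} reduces $\mu_k$ only finitely often, which means that $V^k\le\theta_\mu V^{k-1}$ for all large $k\in\N$.
Thus $V^k\to0$, whereas \eqref{eq:bad} gives $V^k>\delta$ infinitely often, a contradiction.

(ii) Let $(y^\ast,z^\ast)$ be a limit point of $\{y^k,z^k\}_K$.
By \ref{a:smooth}, passing to the limit in \eqref{eq:akkt} gives $\nabla f(x^\ast)+\nabla c(x^\ast)^\top y^\ast+z^\ast=0$ and $\min\{x^\ast,-z^\ast\}=0$.
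Together with $c(x^\ast)=0$, this is \eqref{eq:kkt} with $\varepsilon=0$.
\end{proof}

The same argument proves the finite termination noted after \cite[Thm 4.5]{demarchi}.
Let $\varepsilon>0$, and suppose that an infinite run has $x^k\to_K x^\ast$ with $x^\ast$ feasible.
For large $k\in K$ we have $\epsilon_k=\varepsilon$ and $\|c(x^k)\|\le\varepsilon$, so by \eqref{eq:iter} only the last condition in \eqref{eq:kkt} can fail.
Hence \eqref{eq:bad} holds with $\delta=\varepsilon$ for some $i$.
As above, $\mu_k$ is not reduced after some iteration $k_0$.
Step~\ref{st:mu} then gives $V^k\le\max\{\varepsilon,\theta_\mu^{k-k_0}V^{k_0}\}=\varepsilon$ for large $k$, contradicting \eqref{eq:bad}.

\section{Examples and Sharpness}\label{sec:ex}
We first show that $\mu_k$ need not vanish when $\varepsilon=0$, even for a linear program with exactly solved subproblems.

\begin{exa}\label{ex:mu}
Take $n=m=1$, $f=0$, $c(x)=x$, $b(x)=-\ln x$ and $Y=\{0\}$.
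Let $\varepsilon=0$, $\rho_0=\mu_0=1$, $\theta_\rho=0$, $\theta_\mu=1/2$ and $\kappa_\rho=\kappa_\mu=1/4$, and always choose the largest admissible parameters.
The exact solution of \eqref{eq:sub} is given by
\[
	x^k=\sqrt{\rho_k\mu_k},\qquad \lambda^k=y^k=-z^k=\sqrt{\mu_k/\rho_k}.
\]
Since $\rho_k\le1$, we have $C^k=V^k=x^k>0$.
The run is therefore infinite, and Step~\ref{st:rho} gives $\rho_k=4^{1-k}$ for $k\ge1$.
From $V^0=V^1=1$ we get $\mu_2=1/4$.
By induction, for every $k\ge2$ we have $\mu_k=1/4$ and $V^k=2^{-k}\le\theta_\mu V^{k-1}$.
So $x^k$ converges to the solution $0$ while $\mu_k\not\to0$.
\end{exa}

Next we show that \ref{a:bar} describes exactly the barriers for which Theorem~\ref{thm:main} holds.

\begin{prop}\label{prop:sharp}
For every barrier violating \ref{a:bar}, there is an instance of \eqref{eq:P} satisfying \ref{a:smooth}, with solvable subproblems, on which some run of Algorithm~\ref{alg} with $\varepsilon=0$ has bounded iterates $\{x^k,y^k,z^k\}$ and a feasible limit point that is not AKKT stationary.
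\end{prop}

\begin{proof}
Let $b_i'$ be unbounded in every neighborhood of $\tau>0$, and fix $a>\mu_0\max_j|b_j'(\tau)|$.
Choose a $C^1$ function $g\ge0$ that vanishes on $(-\infty,\tau+1]$ and satisfies $g(t)\ge\mu_0\max_j|b_j(t)|$ for large $t$.
Set
\[
	f(x)=\sum_{j=1}^n\bigl(ax_j+g(x_j)\bigr),\qquad c=0,\qquad Y=\{0\}.
\]
For $0<\mu\le\mu_0$, each function $at+g(t)+\mu b_j(t)$ tends to $\infty$ at both ends of $(0,\infty)$, so every subproblem has a global minimizer.

We have $-a/\mu_k<b_j'(\tau)$ for all $j$ and $k$.
Moreover, $b_i'$ is unbounded below near $\tau$, and every $b_j'$ is unbounded below near $0$ because $b_j(t)\to\infty$ there.
Derivatives have the intermediate value property (Darboux's theorem), so at iteration $k$ we can pick $x^k\in(0,\tau+1)^n$ with
\[
	|x_i^k-\tau|<2^{-k}\qquad\text{and}\qquad b_j'(x_j^k)=-a/\mu_k\quad\text{for all }j.
\]
With $\lambda^k=y^k=0$ this is an exact KKT point of \eqref{eq:sub}, and $z_j^k=-a$ for all $j$.
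Since $\min\{x_i^k,a\}>0$, the run never stops.
It is bounded, and any limit point $x^\ast$ of $\{x^k\}$ is feasible with $x_i^\ast=\tau$.
For any sequence certifying AKKT stationarity of $x^\ast$, \eqref{eq:akkt:grad} would force the $i$-th bound multiplier to tend to $-a$.
Then \eqref{eq:akkt:comp} would give $\min\{\tau,a\}=0$, which is false.
\end{proof}

Such barriers exist.
Let $h$ have a triangular spike of height $j$ on $[1+2^{-j},1+2^{-j}+8^{-j}]$ for each $j\ge1$, and vanish elsewhere.
Then $h$ is continuous except at $1$.
The $j$-th spike has area at most $4^{-j}$, so $\int_1^{1+s}h\le\frac43s^2$ for $s>0$.
Hence $b(t)=1/t+\int_t^\infty h$ is differentiable on all of $(0,\infty)$, and $b'(t)=-t^{-2}-h(t)$ is negative and unbounded near $1$.

\section{Conclusion}\label{sec:end}
Stationarity of the feasible limit points of the regularized IP method rests on one observation: a lasting complementarity violation would freeze the barrier parameter, and the parameter stays frozen only if the violation decays.
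The proof uses nothing about the penalty parameter or the safeguarding set.
It therefore applies unchanged to other treatments of the equality constraints, provided they retain \eqref{eq:iter} with $\epsilon_k\to0$, the formula for $z^k$, and the barrier update.

\end{document}
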